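# Learning Topic Models with Fewer Documents than Vocabulary Words

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how many short documents are needed to learn the single topic model and Latent Dirichlet Allocation. The number $k$ of topics is fixed, the topics are well conditioned in $\ell_1$, and the error is the Euclidean Wasserstein distance between the weighted sets of topics. The answer is sublinear in the vocabulary size $n$. With $c\ge3$ words per document, the number of documents necessary and sufficient for a fixed small error is
$$\Theta\big(n^{1-1/(2\ell-1)}\big),\qquad \ell=\Big\lceil \frac{2k-3}{c-2}\Big\rceil .$$
We assume no anchor words, no eigenvalue gaps and nothing about word frequencies. We also find the optimal dependence on the accuracy, with and without separation of the topics, and the minimax rates for arbitrary mixtures of bounded document lengths. The estimator joins documents through the words they share, and runs in polynomial time for fixed $k$.

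## 1 Introduction

Topic models explain a corpus through a few hidden distributions over a vocabulary of $n$ words. Spectral methods recover $k$ linearly independent topics from the moments of only three words per document (Anandkumar et al., 2012a, 2012b, 2014). Their guarantees, stated in the Euclidean norm, require the error in the second moment $M_2$ to be below its $k$-th eigenvalue. This eigenvalue can be of order $1/n$ even for topics with disjoint supports, and the usual analysis then asks for at least of order $n^2$ documents.

Later work reached sample sizes linear in $n$. Huang et al. (2018) and Jain and Orlitsky (2020) estimate $M_2$ in $\ell_1$ from $O(n)$ samples. With anchor words, the optimal $\ell_1$ rates also require about $n$ words in total (Bing et al., 2020; Ke and Wang, 2024). This looks like a barrier for every spectral method: as Huang et al. (2018) point out, $\Omega(n)$ word pairs are needed even to tell whether $M_2$ has rank one or two.

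Longer documents avoid the barrier. With $2k-1$ words per document, one can solve a moment problem without inverting $M_2$ (Rabani et al., 2014; Fan and Li, 2023). Other works give rates for a fixed vocabulary (Wang, 2019; Do et al., 2025; Nguyen and Ho, 2026). To our knowledge, no guarantee with $o(n)$ documents was known for general well-conditioned topics and documents shorter than $2k-1$.

Our starting point is Ruffini, Casanellas and Gavaldà (2016). Their algorithm, SVTD, reads the parameters from singular values, on the grounds that these are more stable than singular vectors. They allow documents of unequal lengths, and they run the method on corpora with far fewer documents than vocabulary words. Their analysis needs one word whose probability differs across all topics, and they ask whether the dependence on this gap can be removed.

This suggests three questions. Can the parameters be learned from a corpus too small to estimate the singular vectors? What is a document of a given length worth in such a corpus? What does the gap buy? We answer all three, with the following contributions.

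- We introduce *linked moments*, computed from chains of documents in which consecutive members share a word. We bound their error for arbitrary word frequencies, in both the single topic model and Latent Dirichlet Allocation (LDA).

- We prove a perturbation theorem with no gap assumption. A chain with $2k-1$ positions not used for linking determines the model as well as one document of $2k-1$ words does, up to a scale factor for each link. This holds although every link mixes the topics by an unknown matrix.

- We prove matching lower bounds for all estimators. With $c$ words per document and $\ell=\lceil(2k-3)/(c-2)\rceil$, the number of documents needed for error $\epsilon$ is of order
$$\frac1{\epsilon^{2}}+\min\Big\{n,\ \Big(\frac{n^{2\ell-2}}{\epsilon^{4k-2}}\Big)^{\frac1{2\ell-1}}\Big\}\quad\text{in general},\qquad \frac1{\epsilon^{2}}+\Big(\frac{n^{2\ell-2}}{\epsilon^{2}}\Big)^{\frac1{2\ell-1}}\quad\text{for separated topics}.$$
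Theorem 6.1 gives the rates for unequal lengths.

Sections 2 and 3 construct the linked moments. Section 4 gives the algorithm, Section 5 its perturbation analysis, and Section 6 the optimal rates. Section 7 concludes. The longer proofs are in the appendix.

## 2 The Single Topic Model

Let $n\ge k\ge2$. The topics are probability vectors $\mu_1,\dots,\mu_k\in\mathbb R^n$, the columns of a matrix $M$. Their weights form a probability vector $\Omega=(\omega_1,\dots,\omega_k)^\top$. Each of $N$ independent documents picks topic $j$ with probability $\omega_j$ and then draws its words independently from $\mu_j$. Its first $m$ words therefore have law $M_m=\sum_j\omega_j\mu_j^{\otimes m}$.

The lengths $c_1,\dots,c_N$ are fixed integers with $3\le c_i\le c$. We write
$$N_m=\#\{i:c_i\ge m\},\qquad \rho=\frac{N}{N+n}.$$
An unmarked norm $\|\cdot\|$ is the Euclidean norm of all the entries of a vector, matrix, tensor or list of tensors.

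**Definition 2.1 (Model classes).** For $\kappa>0$, the class $\mathcal M$ consists of the pairs $(M,\Omega)$ with
$$\min_j\omega_j\ge\kappa,\qquad \|My\|_1\ge\kappa\|y\|\quad\text{for all }y\in\mathbb R^k .$$
The subclass $\mathcal M_{\rm sep}$ also requires $\|\mu_i-\mu_j\|\ge\kappa$ for $i\ne j$.

The second condition is linear independence measured in total variation. It holds for topics with disjoint supports, however thinly they are spread.

We represent a model by its mixing measure $\nu=\sum_j\omega_j\delta_{\mu_j}$, and use the loss
$$W(\nu,\nu')=\sup\Big\{\int h\,d(\nu-\nu') : h\text{ is 1-Lipschitz for }\|\cdot\|\Big\}.$$
If $W\le\epsilon$, every true topic is within $\epsilon/\kappa$ of an estimated one. Throughout, constants, including those hidden in $\lesssim$ and $\asymp$, depend only on $k$, $c$, $\kappa$ and, for LDA, the concentration $\alpha_0$.

**Definition 2.2 (Effective corpus size).** A *plan* is a list of integers $\mathbf m=(m_1,\dots,m_\ell)$ with $m_t\ge3$ and $\sum_t(m_t-2)=2k-3$. Set
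$$S(\mathbf m)=N\rho^{2(\ell-1)}\prod_{t=1}^{\ell}\frac{N_{m_t}}N,\qquad S=\max_{\mathbf m}S(\mathbf m). \tag{1}$$

If all lengths equal $c$, then $S=N\rho^{2\ell-2}$ with $\ell=\lceil(2k-3)/(c-2)\rceil$. If $N\gtrsim n$, the plan $(3,\dots,3)$ shows that $S\asymp N$.

We now construct the estimators. Fix a plan attaining $S$. We may assume that $S$ exceeds a large constant, since otherwise our risk bounds are trivial. As $S\le N_{m_t}$, every $N_{m_t}$ is then large.

Select disjoint batches of documents. For $t=1,\dots,\ell$, batch $t$ has $B_t=\lfloor N_{m_t}/(\ell+1)\rfloor$ documents of length at least $m_t$, each cut to its first $m_t$ words. A *pilot* batch has $B_0=\lfloor N/(\ell+1)\rfloor$ documents. Such a selection is obtained by filling the batches in decreasing order of $m_t$, and the pilot last.

Let $Z_w$ be the number of pilot documents whose first word is $w$, and put
$$\phi_w=\frac{B_0}{1+Z_w},\qquad \Gamma=M^\top \operatorname{diag}(\phi)M,\qquad \lambda=\frac{\kappa^2B_0}{n+B_0}\asymp\rho .$$

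For a document $d$ of batch $t$, let $u(d)$ and $v(d)$ be its first and last words. The first position is reserved for linking if $t>1$, and the last if $t<\ell$. The other $a_t$ positions are *free*. By the definition of a plan,
$$a_1+\dots+a_\ell=2k-1 .$$
For a vector $x$ write $\bar x=(1,x)$, giving the new coordinate the index $0$. Let $\xi(d)$ be the tensor product of the vectors $\bar e_w$ over the words $w$ in the free positions of $d$, where $e_w$ is a coordinate vector.

For $1\le s\le t\le\ell$, the *linked moment* is
$$\tilde T_{s,t}=\frac1{B_s\cdots B_t}\sum_{d_s,\dots,d_t}\Big(\prod_{r=s}^{t-1}\phi_{v(d_r)}\mathbb 1\{v(d_r)=u(d_{r+1})\}\Big)\,\xi(d_s)\otimes\dots\otimes\xi(d_t), \tag{2}$$
where $d_r$ ranges over batch $r$. We write $\tilde T$ for the list of these tensors.

**Theorem 2.1.** *Let $(M,\Omega)\in\mathcal M$ and $\theta=(\Omega,M,\Gamma)$. For every pilot, $\lambda I\preceq\Gamma\preceq kNI$. The expectation of $\tilde T_{s,t}$ given the pilot is*
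$$T_{s,t}(\theta)=\sum_{j_s,\dots,j_t}\ \prod_{r=s}^t\omega_{j_r}\prod_{r=s}^{t-1}\Gamma_{j_rj_{r+1}}\ \ \bar\mu_{j_s}^{\otimes a_s}\otimes\dots\otimes\bar\mu_{j_t}^{\otimes a_t}. \tag{3}$$

**Theorem 2.2.** *In the same setting,*
$$\mathbb E\|\tilde T-T(\theta)\|^2\lesssim\frac1N\prod_{t=1}^\ell\frac N{N_{m_t}}=\frac{\rho^{2(\ell-1)}}{S}.$$

**Remark 2.1 (Why chains help).** Take $k=3$ and the plan $(4,3)$. Suppose that some word has distinct probabilities $x_1,x_2,x_3$ under the three topics. Then $T_{1,2}$ contains the $4\times3$ matrix with entries
$$\sum_{i,j}x_i^{a}\,\omega_i\Gamma_{ij}\omega_j\,x_j^{b},\qquad 0\le a\le3,\quad 0\le b\le2 .$$
Whatever the invertible matrix $\Gamma$ is, the left kernel consists of the multiples of the coefficient vector of $\prod_i(x-x_i)$. The signal is at least of order $N/n$ and the noise is of order $N^{-1/2}$, so about $n^{2/3}$ documents suffice. Most of the vocabulary does not occur in such a corpus.

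**Remark 2.2 (Related estimators).** Collision counts are a basic tool of distribution testing (Batu et al., 2013; Chan et al., 2014). The weights $\phi_w$ are a form of the flattening of Diakonikolas and Kane (2016). Kong and Valiant (2017, 2018) use cycles and paths of samples to estimate spectra and regression functionals from few observations. Here such chains are used to recover the parameters of the mixture.

## 3 Latent Dirichlet Allocation

In LDA (Blei et al., 2003), each document draws topic proportions from the Dirichlet distribution with parameter $\alpha_0\Omega$, and each word draws its own topic from these proportions. As in Anandkumar et al. (2012b) and Ruffini et al. (2016), $\alpha_0$ is known. The classes, the mixing measure and the loss are unchanged.

Let $P_m$ be the law of the first $m$ words of a document, and let $\alpha_0^{[m]}=\alpha_0(\alpha_0+1)\cdots(\alpha_0+m-1)$. Theorem 1 of Do et al. (2025) states that
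$$P_m=\sum_\pi\frac{\alpha_0^{|\pi|}\prod_{A\in\pi}(|A|-1)!}{\alpha_0^{[m]}}\bigotimes_{A\in\pi}M_{|A|},\qquad M_m=\sum_\pi b_\pi\bigotimes_{A\in\pi}P_{|A|}. \tag{4}$$
Here $\pi$ ranges over the partitions of the $m$ positions, each factor occupies the positions of its block, and
$$b_\pi=\frac{(-1)^{|\pi|-1}(|\pi|-1)!}{(m-1)!\,\alpha_0}\prod_{A\in\pi}\alpha_0^{[|A|]}.$$
The coefficients in the first formula are the Ewens probabilities.

Split batch $t$ into groups of $m_t$ documents, discarding any remainder. Given a partition $\pi$, each group yields one composite document, whose $i$-th block is copied from the $i$-th member of the group. Let $\tilde T_{s,t}^{\pi_s,\dots,\pi_t}$ be the statistic (2) computed from composite documents, normalized by the numbers of groups. For LDA we define
$$\tilde T_{s,t}=\sum_{\pi_s,\dots,\pi_t}b_{\pi_s}\cdots b_{\pi_t}\,\tilde T_{s,t}^{\pi_s,\dots,\pi_t}.$$

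**Theorem 3.1.** *With this definition, Theorems 2.1 and 2.2 hold for LDA. Conversely, an LDA corpus with lengths $c_1,\dots,c_N$ can be simulated, without knowing $(M,\Omega)$, from a single topic corpus in which each of these lengths is repeated $c$ times.*

The first statement transfers our upper bounds to LDA, and the second transfers our lower bounds.

## 4 The Core Algorithm

The algorithm treats $\Gamma$ as an unknown $k\times k$ matrix and ignores its relation to $M$. Thus the rare words enter only through $O(k^2)$ extra parameters.

**Definition 4.1.** A triple $\theta=(\Omega,X,\Gamma)$ is *admissible* if $\Omega$ is a probability vector with entries at least $\kappa$, the columns $x_1,\dots,x_k$ of $X$ lie in the unit ball of $\mathbb R^n$, and $\Gamma$ is symmetric with $\lambda I\preceq\Gamma\preceq kNI$. We define $T(\theta)$ by (3), with $x_j$ in place of $\mu_j$, and put $\nu_\theta=\sum_j\omega_j\delta_{x_j}$.

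> **Algorithm 1 (Linked moment fitting).**
>
> **Require:** the corpus, $k$, $\kappa$, and $\alpha_0$ in the case of LDA.
>
> 1. Compute $\tilde T$.
> 2. Unfold every $\tilde T_{s,t}$ along each of its modes. Place the unfoldings side by side and delete row $0$, obtaining a matrix $\tilde A$ with $n$ rows.
> 3. Let $\Pi$ be the projector onto $k$ leading left singular vectors of $\tilde A$.
> 4. Among the admissible triples with $\Pi X=X$, find $\hat\theta$ minimizing $\|T(\hat\theta)-\tilde T\|$ to within $1/N$.
> 5. Project the atoms of $\nu_{\hat\theta}$ onto the probability simplex, and return the resulting measure $\hat\nu$.

**Theorem 4.1.** *Let $\theta$ be the true triple. Then*
$$\|T(\hat\theta)-T(\theta)\|\lesssim\|\tilde T-T(\theta)\|+1/N,\qquad W(\hat\nu,\nu)\le W(\nu_{\hat\theta},\nu).$$

*Proof.* Form $A$ from $T(\theta)$ as in step 2. Its columns are combinations of the $\mu_j$, so its rank is at most $k$. The optimality of the truncated SVD gives $\|(I-\Pi)\tilde A\|\le\|\tilde A-A\|$, and hence
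$$\|(I-\Pi)A\|\le2\|\tilde A-A\|\lesssim\|\tilde T-T(\theta)\| .$$
The triple $(\Omega,\Pi M,\Gamma)$ is feasible in step 4. Its tensors are obtained from $T(\theta)$ by applying the projector $1\oplus\Pi$ in every mode. Changing one mode at a time shows that they differ from $T(\theta)$ by $O(\|(I-\Pi)A\|)$. The first claim now follows from the triangle inequality. The second holds because the projection in step 5 is 1-Lipschitz and fixes the true topics. ∎

**Remark 4.1 (Complexity).** Steps 1–3 take $(Nn)^{O(k)}$ operations. Step 4 has $O(k^2)$ real unknowns, and both their range and the Lipschitz constant of the objective are $N^{O(k)}$. A grid search therefore takes polynomial time for fixed $k$. The exponent is large, and we claim no practical speed.

## 5 Perturbation Analysis

It remains to show that nearby linked moments force nearby parameters. The two triples being compared may have unrelated matrices $\Gamma$, with eigenvalues of very different orders.

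**Theorem 5.1.** *Let $\theta,\theta'$ be admissible, and let $\delta=\lambda^{-(\ell-1)}\|T(\theta)-T(\theta')\|$. Then*
$$W(\nu_\theta,\nu_{\theta'})\lesssim\delta^{1/(2k-1)} .$$
*If the $k$ points of $\theta$ are at mutual distances at least $\kappa$, then $W(\nu_\theta,\nu_{\theta'})\lesssim\delta$.*

For $\ell=1$ this is a moment comparison inequality of a known kind (Heinrich and Kahn, 2018; Wu and Yang, 2020; Doss et al., 2023). The usual proofs by polynomial interpolation do not pass through an unknown matrix $\Gamma$.

Our proof is a quantitative form of the dimension argument used to test the equivalence of automata (Tzeng, 1992). We grow a subspace of $\mathbb R^{2k}$ on which the two models nearly agree. If it becomes almost invariant under multiplication by the coordinates, the two measures are close. Otherwise every free position adds a dimension, and no link removes one. After $2k-1$ free positions it would be the whole space, which is impossible.

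**Corollary 5.2.** *For both models, Algorithm 1 satisfies $\mathbb E\,W(\hat\nu,\nu)\lesssim S^{-1/(4k-2)}$ on $\mathcal M$, and $\mathbb E\,W(\hat\nu,\nu)\lesssim S^{-1/2}$ on $\mathcal M_{\rm sep}$.*

*Proof.* Apply Theorem 5.1 to the true triple and $\hat\theta$. We have $\lambda\asymp\rho$ and $1/N\le\rho^{\ell-1}S^{-1/2}$. Theorems 2.2, 3.1 and 4.1 therefore give $\mathbb E\delta\lesssim S^{-1/2}$, and Jensen's inequality finishes the proof. ∎

When the corpus is larger than a constant multiple of the vocabulary, the parametric rate holds without separation. In this range a variant of the usual spectral approach suffices.

**Theorem 5.3.** *There is a constant $b_1$ such that, for $N\ge b_1n$ and both models, an estimator running in polynomial time for fixed $k$ satisfies $\mathbb E\,W(\hat\nu,\nu)\lesssim N^{-1/2}$ on $\mathcal M$.*

## 6 Optimal Rates

For given document lengths, define the minimax risks
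$$R=\inf_{\hat\nu}\sup_{\mathcal M}\mathbb E\,W(\hat\nu,\nu),\qquad R_{\rm sep}=\inf_{\hat\nu}\sup_{\mathcal M_{\rm sep}}\mathbb E\,W(\hat\nu,\nu),$$
where the infima are over all estimators. The following is our main result.

**Theorem 6.1.** *For every $k\ge2$ there is $\kappa_0(k)>0$ with the following property. Fix $0<\kappa\le\kappa_0(k)$ and $c\ge3$, and consider the single topic model or LDA with known $\alpha_0$. There are constants $b_0,b_1>0$ such that, for all $n\ge k$, all $N\ge1$ and all lengths in $\{3,\dots,c\}$:*

1. *$R_{\rm sep}\asymp\min\{1,S^{-1/2}\}$;*
2. *$R\asymp\min\{1,S^{-1/(4k-2)}\}$ if $N\le b_0n$;*
3. *$R\asymp N^{-1/2}$ if $N\ge b_1n$.*

*The lower bound in part 1 holds even if one known word has probabilities differing by at least $\kappa$ between any two topics.*

**Corollary 6.2.** *Let all documents have length $c$, let $\ell=\lceil(2k-3)/(c-2)\rceil$, and let $\epsilon$ be below a small constant. The least $N$ with $R_{\rm sep}\le\epsilon$ is of order*
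$$\epsilon^{-2}+\big(n^{2\ell-2}\epsilon^{-2}\big)^{1/(2\ell-1)},$$
*and the least $N$ with $R\le\epsilon$ is of order*
$$\epsilon^{-2}+\min\Big\{n,\ \big(n^{2\ell-2}\epsilon^{-(4k-2)}\big)^{1/(2\ell-1)}\Big\}.$$

*Proof.* Here $S\asymp\min\{N,N^{2\ell-1}/n^{2\ell-2}\}$, so part 1 gives the first formula.

Let $N^*$ be the second entry of the minimum in the second formula. If $N^*\le n$, then $O(N^*)$ documents suffice by Corollary 5.2. In all cases $O(n+\epsilon^{-2})$ suffice by part 3. Conversely, $R\ge R_{\rm sep}$ forces $N\gtrsim\epsilon^{-2}$, and part 2 forces either $N>b_0n$ or $N\gtrsim N^*$. ∎

For $k=5$ and a fixed small error, the corollary gives these orders.

| Words per document | 3 | 4 | 5 | 6 to 8 | 9 or more |
|---|---|---|---|---|---|
| Documents needed | $n^{12/13}$ | $n^{6/7}$ | $n^{4/5}$ | $n^{2/3}$ | $1$ |

**Remark 6.1 (On the gap).** The theorem determines the statistical value of the separating word of Ruffini et al. (2016). For $N\ge b_1n$ it does not improve the rate. For $N\le b_0n$ it does not change the order of the corpus size at which learning begins, but it improves the error from $S^{-1/(4k-2)}$ to $S^{-1/2}$. Without it, the risk falls from $n^{-1/(4k-2)}$ to $n^{-1/2}$ while $N$ grows by only a constant factor.

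**Remark 6.2 (On unequal lengths).** The value of a document depends on the rest of the corpus. For $k=3$,
$$S\asymp N_5+N_4\rho^2+N\rho^4 .$$
A corpus of $n^{0.75}$ three-word documents does not allow uniformly consistent estimation, and neither does a corpus of $n^{0.6}$ four-word documents. Their union has $S\asymp n^{0.1}$, so it does.

**Remark 6.3 (On the loss).** Recovery in $\ell_1$ needs $\Omega(n)$ words even for one topic, so a sublinear result must use a weaker loss. Our upper bounds are nevertheless not confined to frequent words. In the free positions, $e_w$ may be replaced by any fixed embedding $f(w)$ in a Euclidean unit ball. With step 5 omitted, the same proofs estimate the points $\sum_w\mu_{w,j}f(w)$ together with their weights, separation now referring to these points. For example, one can learn the mass that each topic gives to a prescribed set of words, even if all of them are rare.

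## 7 Conclusion and Future Work

The parameters of a well-conditioned topic model can be learned from a corpus that misses almost all of the vocabulary. Below the vocabulary size, the risk is governed by the single quantity $S$, which measures the information in chains of documents with $2k-1$ free positions.

Our results fix $k$ and bound the lengths, and the estimator uses $\kappa$. It would be useful to replace the grid search by a direct spectral computation, and to adapt to favourable word frequencies, such as power laws. Linked moments can also be defined for other multi-view models with large alphabets, where the optimal exponents remain to be found.

# Appendix

## A Proofs for Sections 2 and 3

### A.1 Proof of Theorem 2.1

Since $\sum_w(1+Z_w)=n+B_0$, the Cauchy–Schwarz inequality gives
$$y^\top\Gamma y=B_0\sum_w\frac{(My)_w^2}{1+Z_w}\ge\frac{B_0\|My\|_1^2}{n+B_0}\ge\lambda\|y\|^2 .$$
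The upper bound follows from $\phi_w\le N$ and $\|M\|^2\le k$.

For (3), condition on the pilot and on the topics $j_s,\dots,j_t$ of the documents in one term of (2). All their words are then independent. A free position of $d_r$ contributes $\bar\mu_{j_r}$, and a link contributes $\sum_w\phi_w\mu_{w,j_r}\mu_{w,j_{r+1}}=\Gamma_{j_rj_{r+1}}$. ∎

### A.2 Proof of Theorem 2.2

Put $p_w=\sum_j\mu_{w,j}$, so that $\sum_wp_w=k$. Two distinct positions are independent given their topics. Hence
$$\mathbb P\big(u(d)=u,\ v(d)=v\big)\le p_up_v . \tag{5}$$
About the batches $1,\dots,\ell$, the variance bound below uses only (5), their independence of each other and of the pilot, and the fact that each is an i.i.d. sample.

Condition on the pilot, and set $Y=\sum_wp_w(1+\phi_wp_w)^2\ge1$. Since $\phi_w\le N$,
$$\sum_w\phi_w^2p_w^3\le Y,\qquad \sum_w\phi_w^2p_w^2\le NY. \tag{6}$$
Fix $s\le t$. Starting from $y_{s-1}\equiv1$ and $z_{t+1}\equiv1$, define
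$$y_r(w)=\frac{\phi_w}{B_r}\sum_{d\in\text{batch }r}\mathbb 1\{v(d)=w\}\ y_{r-1}(u(d))\otimes\xi(d)\qquad(s\le r<t),$$
$$z_r(w)=\phi_w\,\mathbb E\big[\mathbb 1\{u(d)=w\}\ \xi(d)\otimes z_{r+1}(v(d))\big]\qquad(s<r\le t).$$
In the second line, $d$ has the law of a document of batch $r$. Let
$$Q_r=\mathbb E\sum_wp_w\|y_r(w)\|^2,\qquad Q'_r=\sum_wp_w\|z_r(w)\|^2,$$
so that $Q_{s-1}=Q'_{t+1}=k$.

The norm of $\xi(d)$ is a constant. By (5) and Cauchy–Schwarz, $\|z_r(w)\|^2\lesssim\phi_w^2p_w^2Q'_{r+1}$. Given the earlier batches, $y_r(w)$ is an i.i.d. average. Bounding its variance and its squared mean by (5) gives
$$\mathbb E\|y_r(w)\|^2\lesssim\phi_w^2\Big(\frac{p_w}{B_r}+p_w^2\Big)Q_{r-1}.$$
With (6), these bounds yield
$$Q'_r\lesssim YQ'_{r+1},\qquad Q_r\lesssim Y\frac N{B_r}Q_{r-1}.$$

Now reveal the batches in order. The expectation of $\tilde T_{s,t}$ given the batches up to $r$ is
$$\frac1{B_r}\sum_{d\in\text{batch }r}y_{r-1}(u(d))\otimes\xi(d)\otimes z_{r+1}(v(d)).$$
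By (5), the $r$-th martingale increment has second moment $O(Q_{r-1}Q'_{r+1}/B_r)$. The increments are orthogonal, so the variance of $\tilde T_{s,t}$ given the pilot is at most a constant times
$$Y^{\ell-1}\,\frac1N\prod_{r=1}^\ell\frac N{B_r}.$$

It remains to average over the pilot. The count $Z_w$ is binomial with parameters $B_0$ and $q_w=(M\Omega)_w\ge\kappa p_w$. For $q_w>0$ and an integer $m\ge1$,
$$\mathbb E(1+Z_w)^{-m}\le m!\ \mathbb E\frac1{(Z_w+1)\cdots(Z_w+m)}\le\frac{m!}{(B_0q_w)^m}.$$
Thus $\mathbb E(\phi_wp_w)^m\le m!\,\kappa^{-m}$. Jensen's inequality for the weights $p_w/k$ gives $\mathbb EY^{\ell-1}\lesssim1$. Since $B_r\asymp N_{m_r}$, the theorem follows. ∎

### A.3 Proof of Theorem 3.1

The first word of an LDA document has law $M\Omega$, so the pilot is unchanged. Given the pilot, the expectation of (2) is multilinear in the laws of the batches. A composite document has law $\bigotimes_{A\in\pi}P_{|A|}$, so the second formula in (4) gives (3).

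For fixed partitions, the composite documents of a batch are i.i.d. and satisfy (5). The variance bound of A.2 therefore applies to each of the boundedly many terms $\tilde T_{s,t}^{\pi_s,\dots,\pi_t}$, and hence to their combination.

For the converse, draw an Ewens partition of the $c_i$ positions, and fill its blocks from different single topic documents. By the first formula in (4), the result is an LDA document. ∎

## B Proofs for Section 5

### B.1 Proof of Theorem 5.1

Write $\Delta=\|T(\theta)-T(\theta')\|$ and $W=W(\nu_\theta,\nu_{\theta'})$. We have $W\le2$, and we may assume $W>0$. List the points of $\theta$ and then those of $\theta'$ as $x_1,\dots,x_{2k}$. Let $\mathbf 1\in\mathbb R^{2k}$ be the all-ones vector, and define
$$\sigma=(\Omega,-\Omega'),\qquad K=\Gamma\operatorname{diag}(\Omega)\oplus\Gamma'\operatorname{diag}(\Omega'),\qquad D(f)=\operatorname{diag}\big(\langle f,\bar x_i\rangle\big)_{i\le2k}.$$
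The singular values of $K$ are at least $\kappa\lambda$, and $D(e_0)=I$. Contracting (3) with vectors of norm at most one shows that
$$\big|\sigma^\top F_tKF_{t-1}\cdots KF_s\mathbf 1\big|\le\Delta \tag{7}$$
whenever each $F_r$ is a product of at most $a_r$ matrices $D(f)$ with $\|f\|\le1$.

**The process.** We perform $a_1$ free steps, then a link step, then $a_2$ free steps, and so on, for a total of $2k-1$ free steps and $\ell-1$ link steps. They update a symmetric convex set $\mathcal B$, initially the segment between $-\mathbf 1$ and $\mathbf 1$.

- A free step replaces $\mathcal B$ by the convex hull of $\{D(f)v:\|f\|\le1,\ v\in\mathcal B\}$. This set contains the old one.
- A link step replaces $\mathcal B$ by the convex hull of $K\mathcal B\cup\{\pm\mathbf 1\}$.

By (7), $|\sigma^\top v|\le\Delta$ on $\mathcal B$ at all times.

We also maintain a subspace $V\ni\mathbf 1$ and a number $0<\beta\le1$ such that $\mathcal B$ contains the ball of radius $\beta$ in $V$. The dimension $d$ of $V$ will be one more than the number of free steps performed. Initially $V=\mathbb R\mathbf 1$ and $\beta=1$.

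Let $P$ be the orthogonal projector onto $V$, and put
$$\eta=\Delta/\beta,\qquad g^2=\sum_{i,j}P_{ij}^2\|x_i-x_j\|^2 .$$
Then $\|P\sigma\|\le\eta$. We will use the following fact: a convex set containing the balls of radius $\beta$ in two orthogonal subspaces contains the ball of radius $\beta/2$ in their sum.

**Link steps.** The set $K\mathcal B$ contains the ball of radius $\kappa\lambda\beta$ in $KV$. Take a subspace of $KV\cap\mathbf 1^\perp$ of dimension $d-1$ and add $\mathbf 1$ to it. This gives the new $V$, of the same dimension, with
$$\beta_{\rm new}=\kappa\lambda\beta/2. \tag{8}$$

**Free steps.** Suppose that $g>0$. Let $f$ range over an orthonormal basis of the span of the $x_i$, with zero in coordinate $0$. Then
$$g^2=\sum_f\|PD(f)-D(f)P\|^2=2\sum_f\|(I-P)D(f)P\|^2 .$$
There are at most $2k$ such $f$, and $d\le2k$. So for some $f$ and some unit $v\in V$, the vector $y=(I-P)D(f)v$ has norm at least $g/(3k)$.

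The operator norm of $D(f)$ is at most one. Hence $\|y\|\le1$, and both $\beta D(f)v$ and $\beta PD(f)v$ belong to the new $\mathcal B$. Therefore $\beta y/2$ does too. Add $y$ to $V$. The dimension increases by one, and we may take
$$\beta_{\rm new}=\beta g/(12k). \tag{9}$$

**Bounding $g$ from below.** Let $h$ be $L$-Lipschitz with $|h(x_i)|\le1$ for all $i$, and let $H=\operatorname{diag}(h(x_i))$. Comparing entries gives $\|PH-HP\|\le Lg$. Since $P\mathbf 1=\mathbf 1$ and $\|\sigma\|\le\sqrt2$,
$$\|(I-P)H\mathbf 1\|\le\sqrt{2k}\,Lg,\qquad \|PH\sigma\|\le\eta+\sqrt2\,Lg. \tag{10}$$
In the definition of $W$ we may assume $h(0)=0$, so that $|h(x_i)|\le1$. The integral of $h$ against $\nu_\theta-\nu_{\theta'}$ equals $\mathbf 1^\top PH\sigma$. Therefore
$$W\le2\sqrt k\,(g+\eta). \tag{11}$$

**The general case.** Suppose that $\delta\le\gamma W^{2k-1}$ for a small constant $\gamma$. We claim that $g\ge W/(4\sqrt k)$ before every free step.

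If this held at all earlier free steps, then (8) and (9) give
$$\beta\ge\beta_0\lambda^{\ell-1}W^{d-1},\qquad \beta_0=(\kappa/2)^{\ell-1}(48k^{3/2})^{-(2k-1)}.$$
Thus $\eta\le\gamma W^{2k-d}/\beta_0$. Before a free step we have $d\le2k-1$, so $\eta\le W/(4\sqrt k)$ if $\gamma$ is small. The claim follows from (11).

The process therefore runs to the end, where $V=\mathbb R^{2k}$. There,
$$\kappa\le\|\sigma\|=\|P\sigma\|\le\gamma/\beta_0,$$
which is false for small $\gamma$. Hence $\delta>\gamma W^{2k-1}$.

**The separated case.** For $j\le k$, let $h_j(x)=\max\{0,1-2\|x-x_j\|/\kappa\}$, with diagonal matrix $H_j$. At any point, at most one of these functions is nonzero. So the $k$ vectors $H_j\mathbf 1$ are orthogonal with norms at least $1$, and the $k$ vectors $H_j\sigma$ are orthogonal with norms at least $\kappa$.

If $d<k$, the span of the first family contains a unit vector orthogonal to $V$. If $d>k$, the span of the second contains a unit vector of $V$. In both cases the coefficients of this vector are at most $1/\kappa$ in absolute value. Applying (10) term by term gives a constant $\gamma_1>0$ such that
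$$g\ge\gamma_1\quad\text{if }d<k,\qquad g+\eta\ge\gamma_1\quad\text{if }d>k .$$

Suppose that $\delta\le\gamma W$ for a small constant $\gamma$. The implicit constants below do not depend on $\gamma$.

- The free steps with $d<k$ have $g\ge\gamma_1$. So $\beta\gtrsim\lambda^{\ell-1}$ while $d\le k$.
- Before the free step with $d=k$, we thus have $\eta\lesssim\gamma W$. By (11), $g\ge W/(4\sqrt k)$.
- By induction, every later stage has $\beta\gtrsim\lambda^{\ell-1}W$ and $\eta\lesssim\gamma$, and every later free step has $g\ge\gamma_1/2$.

The process again ends with $\kappa\le\|P\sigma\|\lesssim\gamma$, a contradiction. Hence $\delta>\gamma W$. ∎

### B.2 Proof of Theorem 5.3

The first half of the corpus is used to find $k$ bounded features that distinguish the topics. The second half is used to estimate the slices of a third moment. The use of Grothendieck's inequality follows Guédon and Vershynin (2016), and the slices are those of the usual spectral methods.

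**Finding the features.** For an $n\times n$ matrix $A$, let
$$\|A\|_G=\max\Big\{\sum_{u,v}A_{uv}\langle f_u,g_v\rangle:\ \|f_u\|,\|g_v\|\le1\Big\}.$$
This norm is computable by semidefinite programming. Grothendieck's inequality states that $\|A\|_G\le2\max_{x,y\in\{\pm1\}^n}x^\top Ay$. Call a matrix $F$ with $n$ rows *bounded* if each row has norm at most one. For such $F$, the nuclear norm of $F^\top AF$ is at most $\|A\|_G$.

Put $\tau=\kappa^3/(20k)$. The first half of the corpus gives an unbiased estimate $\tilde M_2$ of $M_2$, using (4) for LDA. It is an average of $\asymp N$ independent matrices with bounded entrywise $\ell_1$ norm. By Hoeffding's inequality and a union bound over the sign vectors,
$$\mathbb P\big(\|\tilde M_2-M_2\|_G>\tau\big)\le4^ne^{-\gamma N}\le e^{-\gamma N/2}$$
for a constant $\gamma>0$ and $b_1$ large. This event contributes $O(N^{-1/2})$ to the risk, and we work outside it. By convex programming, find $\hat M_2\succeq0$ with $\|\hat M_2-\tilde M_2\|_G\le2\tau$. Then $\|\hat M_2-M_2\|_G\le3\tau$.

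Let $\psi(A)$ be the sum of all but the $k-1$ largest eigenvalues of a symmetric matrix $A$. It is concave, and 1-Lipschitz for the nuclear norm. Since
$$\psi(F^\top\hat M_2F)=\psi(\hat M_2^{1/2}FF^\top\hat M_2^{1/2}),$$
maximizing this quantity over bounded $F$ is a convex program in $FF^\top$. Solve it to within $\tau$.

The functional $My\mapsto y_j$ has norm at most $1/\kappa$ on a subspace of $\ell_1$. The Hahn–Banach theorem therefore gives a bounded $F_*$ with $F_*^\top M=(\kappa/\sqrt k)I$, for which $\psi(F_*^\top M_2F_*)\ge20\tau$. So the computed $F$ satisfies $\psi(F^\top M_2F)\ge13\tau$.

As $M_2$ has rank $k$, this bounds the $k$-th eigenvalue of $F^\top M_2F$. The $k$-th eigenvalue of $F^\top\hat M_2F$ is then at least $10\tau$. Multiply $F$ on the right by $k$ leading orthonormal eigenvectors of the latter matrix. The new $F$ is bounded, has $k$ columns, and satisfies $F^\top M_2F\succeq7\tau I$. Thus $L=F^\top M$ has singular values at least $\sqrt{7\tau}$, and its columns $l_j$ lie in the unit ball.

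**Estimating the parameters.** The tensor
$$U=\sum_j\omega_j\,\bar l_j\otimes\bar\mu_j\otimes\bar l_j$$
is the mean, under $M_3$, of a function of three words with bounded norm. The second half of the corpus estimates it with mean squared error $O(1/N)$, again using (4) for LDA.

Fit $(\Omega',X',L')$ to this estimate as in Algorithm 1, unfolding only the middle mode. Require the columns of $L'$ to lie in the unit ball and its singular values to be at least $\sqrt\tau$. The proof of Theorem 4.1 shows that the fitted tensor $U'$ satisfies $\mathbb E\|U'-U\|\lesssim N^{-1/2}$.

Write $\approx$ for equality up to $O(\|U'-U\|)$. Let $\bar L$ and $\bar L'$ have columns $\bar l_j$ and $\bar l'_j$. For a unit vector $f$, let $D_f=\operatorname{diag}(\langle f,\bar\mu_j\rangle)$ and $D'_f=\operatorname{diag}(\langle f,\bar x'_j\rangle)$. Then
$$\bar L\operatorname{diag}(\Omega)D_f\bar L^\top\approx\bar L'\operatorname{diag}(\Omega')D'_f\bar L'^\top,\qquad \bar L\Omega\approx\bar L'\Omega'.$$
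Multiply the first relation by the bounded pseudoinverses $\bar L^+$ on the left and $(\bar L'^+)^\top$ on the right. We get $D_fJ\approx J'D'_f$, where
$$J=\operatorname{diag}(\Omega)(\bar L'^+\bar L)^\top,\qquad J'=\bar L^+\bar L'\operatorname{diag}(\Omega').$$
Taking $f=e_0$ gives $J\approx J'$. Taking $f$ parallel to $(0,\mu_i-x'_j)$ then gives $|J_{ij}|\,\|\mu_i-x'_j\|\approx0$. The second relation gives $J\mathbf 1\approx J'\mathbf 1\approx\Omega$ and $J^\top\mathbf 1\approx\Omega'$. Hence, for every 1-Lipschitz $h$ with $h(0)=0$,
$$\sum_i\omega_ih(\mu_i)-\sum_j\omega'_jh(x'_j)\approx\sum_{i,j}J_{ij}\big(h(\mu_i)-h(x'_j)\big)\approx0 .$$
So the loss is $O(\|U'-U\|)$, as required. ∎

## C Proofs for Section 6

The upper bounds in Theorem 6.1 are Corollary 5.2 and Theorem 5.3. Repeating every length $c$ times changes $N$ and $S$ by constant factors. By Theorem 3.1, it therefore suffices to prove the lower bounds for the single topic model.

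We always have $R\ge R_{\rm sep}\gtrsim N^{-1/2}$. To see this, take $\mu_j=(1-t_j)e_1+t_je_j$ with $t_j=(j-1)/k$. These topics are linearly independent, and the first word separates them. Compare uniform weights with weights in which mass $\gamma N^{-1/2}$ has been moved between two topics. Even if the topic of each document is revealed, the Kullback–Leibler divergence is $O(\gamma^2)$, while $W\gtrsim\gamma N^{-1/2}$. Le Cam's two-point bound gives the claim.

This proves part 3, and part 1 when $N>b_0n$, since then $S\asymp N$. From now on, $N\le b_0n$ with $b_0$ small.

We construct two priors on models. The construction uses moment matching (Rabani et al., 2014; Wu and Yang, 2020), paired words (Paninski, 2008), and uninformative frequent words, as in lower bounds for closeness testing (Batu et al., 2013; Chan et al., 2014). The new ingredient is a choice of rare words that makes all short chains uninformative.

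### C.1 The two priors

For $s\in[0,1/2]$, let $J_s$ be the symmetric tridiagonal $k\times k$ matrix with off-diagonal entries $1/4$ and diagonal $(0,\dots,0,s)$. Define the probability measure $\zeta_s$ by $\int Q\,d\zeta_s=e_1^\top Q(J_s)e_1$ for all polynomials $Q$. We use three facts.

**(F1)** As the spectral measure of a Jacobi matrix of norm at most one, $\zeta_s$ has $k$ distinct atoms in $[-1,1]$, with positive weights. By compactness, its weights and gaps are bounded below in terms of $k$ alone.

**(F2)** Put $q_{-1}=0$, $q_0=1$ and $q_d=4xq_{d-1}-q_{d-2}$. Then $q_d(J_s)e_1=e_{d+1}$ for $d\le k-1$. So $q_0,\dots,q_{k-1}$ are orthonormal for every $\zeta_s$. In particular, $\int q_dQ\,d\zeta_s=0$ whenever $\deg Q<d\le k-1$.

**(F3)** A closed walk from index $1$ that uses the entry $(k,k)$ has length at least $2k-1$. So $\zeta_s$ and $\zeta_0$ have the same moments up to order $2k-2$, and their moments of order $2k-1$ differ by $4^{2-2k}s$. Hence $W(\zeta_s,\zeta_0)\gtrsim s$.

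Choose $\gamma_0>0$ with $|\gamma_0q_d|\le1/2$ on $[-1,1]$ for all $d\le k-1$. Let $a\in(0,1/2]$, and let $\tau\le1$ be a small constant, depending only on $k$ and $c$, to be fixed below. Put
$$L=\sum_ic_i,\qquad n'=\lfloor n/2\rfloor-1,\qquad h=\frac{100L}{\tau n'} .$$
For small $b_0$ we have $h\le1/2$, and $h\asymp\rho$.

Words are pairs $(u,z)$, with a *stem* $u\in\{0,\dots,n'\}$ and a *sign* $z=\pm1$. If $n$ is odd, one word is unused. Stem $0$ is the *marker*, and we set $g_0(x)=ax$.

Each stem $u\ge1$ independently receives a uniform degree $d_u\in\{1,\dots,k-1\}$, a uniform sign $\sigma_u$, and a type, all three being independent.

- With probability $h$ it is a *decoy*, with rate $r_u=\tau$ and $g_u=0$.
- Otherwise it is *informative*, with rate $r_u=h\tau$ and $g_u=\gamma_0\sigma_uq_{d_u}$.

Let $\Lambda=\sum_{u\ge1}r_u$, so that $\Lambda\ge n'h\tau=100L$. Put $p_0=1/2$ and $p_u=r_u/(2\Lambda)$ for $u\ge1$. Under *prior $s$*, each atom $x_j$ of $\zeta_s$ gives a topic
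$$\mu_j(u,z)=p_u\,\frac{1+z\,g_u(x_j)}2,\qquad\text{with weight }\omega_j=\zeta_s(\{x_j\}).$$
The word $(0,+1)$ has probability $(1+ax_j)/4$ under topic $j$. By (F3), any model from prior $s$ and any model from prior $0$ are at distance
$$W\gtrsim as. \tag{12}$$

We check that the models belong to the class. By Markov's inequality, with probability at least $0.99$ there are at most $100hn'$ decoys, and then $\Lambda\le101n'h\tau$. Since $n\ge1/b_0$ is large, with probability at least $0.99$ every degree has at least $n'/(4k)$ informative stems. On both events, the informative stems of each degree have total probability at least $1/(808k)$. Therefore
$$\|My\|_1=\sum_up_u\max\Big\{\Big|\sum_jy_j\Big|,\Big|\sum_jy_jg_u(x_j)\Big|\Big\}\ge\frac{\gamma_0}{808k}\max_{0\le d<k}\Big|\sum_jy_jq_d(x_j)\Big| .$$
By (F2), $\sum_{d<k}\big(\sum_jy_jq_d(x_j)\big)^2=\sum_jy_j^2/\omega_j\ge\|y\|^2$.

Together with (F1), this shows that the model lies in $\mathcal M$ with probability at least $0.98$, for a suitable $\kappa_0(k)$. If $a=1/2$, the word $(0,+1)$ also separates all the topics by at least $\kappa_0(k)$, after decreasing this constant if necessary.

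### C.2 Revealing the stems

The stems in the corpus do not depend on the topics. Given the rates, we generate them as follows. Draw $U_1,U_2,\dots$ independently with probabilities $r_u/\Lambda$, and an independent $Z\sim\operatorname{Poisson}(\Lambda)$. Each position $e\le L$ independently receives the marker with probability $1/2$, and the stem $U_e$ otherwise.

The *design* $\mathcal D$ consists of the marker positions and the sequence $(U_1,\dots,U_Z)$. Its law does not depend on $s$.

Given the rates, a particular sequence in which each $u$ occurs $Z_u$ times has probability $\frac1{Z!}\prod_ue^{-r_u}r_u^{Z_u}$. So the types are independent given $\mathcal D$, and the degrees and signs keep their prior law. If $Z_u\ge2$, then
$$\mathbb P(u\text{ is informative}\mid\mathcal D)\le\frac{(h\tau)^{Z_u}}{he^{-\tau}\tau^{Z_u}}\le3h. \tag{13}$$

Every $r_u/\Lambda$ is at most $\tau/L$. Consequently, if $r$ fixed pairs of positions form a forest on the set of positions,
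$$\mathbb P\big(U_e=U_{e'}\text{ for each of these pairs }\{e,e'\}\big)\le(\tau/L)^r. \tag{14}$$

Form the bipartite multigraph on the documents and the stems $u\ge1$, with one edge for each non-marker position. Call the design *good* if $Z\ge L$ and this graph is a forest, where a double edge counts as a cycle.

Chebyshev's inequality gives $\mathbb P(Z<L)\le0.01$. A cycle through $r\ge1$ documents is specified by $r$ ordered pairs of positions, each pair inside one document. There are at most $(cL)^r$ choices, and each requires $r$ disjoint pairs of positions to have equal stems. By (14), the probability of a cycle is at most $\sum_{r\ge1}(c\tau)^r\le0.01$ for small $\tau$. So the design is good with probability at least $0.98$.

Fix a good design. The signs in different components of the forest are independent. Let $\mathcal C$ be a component with $|\mathcal C|$ documents and position set $E$. Write $u(e)$ and $i(e)$ for the stem and the document of position $e$, and $X_i\sim\zeta_s$ for the atom chosen by document $i$.

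With respect to the uniform law, the signs in $\mathcal C$ have density
$$\mathbb E\Big[\prod_{e\in E}\big(1+z_eg_{u(e)}(X_{i(e)})\big)\ \Big|\ \mathcal D\Big]\ge2^{-|E|}.$$
The Fourier coefficients of this density are
$$f_s(A)=\mathbb E\Big[\prod_{e\in A}g_{u(e)}(X_{i(e)})\ \Big|\ \mathcal D\Big],\qquad A\subseteq E .$$
Bounding the Kullback–Leibler divergence between priors $s$ and $0$ by the $\chi^2$ divergence, and using Parseval's identity, gives
$$\mathrm{KL}_{\mathcal C}\le4^{c|\mathcal C|}\max_A|f_s(A)-f_0(A)|^2. \tag{15}$$

### C.3 Only long chains carry information

A *link* is a pair of positions in different documents with the same non-marker stem. A *witness* $w$ consists of $|w|\le2k-3$ documents with $\sum(c_i-2)\ge2k-3$, together with $|w|-1$ links that have distinct stems and join these documents in a tree.

**Lemma C.1.** *There is a constant $C$, depending only on $k$ and $c$, such that for every good design, every component $\mathcal C$ and every $A\subseteq E$,*
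$$|f_s(A)-f_0(A)|\le C\,|\mathcal C|\,s\,a^{2k-1}\sum_{w\text{ in }\mathcal C}h^{|w|-1}.$$

*Proof.* Condition further on the types and the degrees. Averaging over the signs $\sigma_u$ gives zero unless every non-marker stem that occurs in $A$ is informative and occurs in $A$ an even number of times. In that case the conditional expectation is
$$a^{r}\prod_{i\in\mathcal C}\int Q_i\,d\zeta_s . \tag{16}$$
Here $r$ is the number of markers in $A$. The polynomial $Q_i$ has one factor for each position of $A$ in document $i$, equal to $x$ for a marker and to $\gamma_0q_{d_u}(x)$ for a stem $u\ge1$. We call the degree of this factor the degree of the position.

Each $Q_i$ belongs to a fixed finite list and is bounded by one on $[-1,1]$. Its integral is a polynomial in $s$. So (16) differs from its value at $s=0$ by at most $C|\mathcal C|sa^r$.

Suppose that this difference is nonzero. By (F3), some document $i_0$ has $\deg Q_{i_0}\ge2k-1$. By (F2), in each document the degree of a non-marker position of $A$ is at most the sum of the degrees of the other positions of $A$ in that document. Otherwise (16) would vanish for every $s$.

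Grow a tree from $i_0$ as follows. In each visited document, consider every non-marker position of $A$, except the one through which the document was entered. For each of them, choose another position of $A$ with the same stem, which exists by evenness, and enter its document. The graph is a forest, so no document and no stem is met twice.

The two positions of a link have the same degree. By induction from the leaves, the degree of an entry position is at most the number of markers of $A$ in its document and the descendants of that document. Summing over the positions of $A$ in $i_0$, we find that the tree contains at least $\deg Q_{i_0}\ge2k-1$ markers of $A$. In particular, $r\ge2k-1$.

If the tree has $t$ documents, its links occupy $2(t-1)$ further positions. So $\sum(c_i-2)\ge2k-3$ over the tree. If $t>2k-3$, pass to a subtree with exactly $2k-3$ documents. The inequality persists because all $c_i\ge3$. We have found a witness whose stems are all informative.

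By (13) and conditional independence, a given witness has this property with probability at most $(3h)^{|w|-1}$. A union bound completes the proof. ∎

### C.4 End of the proof of Theorem 6.1

A witness is determined by its documents and its linked positions, so $\mathcal C$ contains at most $2^{(c+1)|\mathcal C|}$ witnesses. By (15), Lemma C.1 and Cauchy–Schwarz, the total divergence given a good design is at most
$$s^2a^{4k-2}\,\Xi,\qquad \Xi=\sum_{\mathcal C}\ \sum_{w\text{ in }\mathcal C}C_1^{|\mathcal C|}h^{2(|w|-1)} .$$
Here $C_1$ depends only on $k$ and $c$, and not on $\tau$. Set $\Xi=0$ for the other designs.

We bound $\mathbb E\,\Xi$ by counting. The lengths in a witness of size $t$ can be lowered to a plan of length $t$. So the number of possible choices of its documents and pairs of positions is at most a constant times
$$\sum_{\text{plans }(m_1,\dots,m_t)}N_{m_1}\cdots N_{m_t}.$$

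If its component has $t+r$ documents, the witness extends by $r$ links to a spanning tree of the component. List the documents in breadth-first order, starting from those of the witness. The numbers of new children of these documents can be chosen in at most $4^{t+r}$ ways. Each new link is given by a position in the parent and a position in the corpus. So there are at most $4^{t+r}(cL)^r$ extensions.

The $t-1+r$ links form a forest on the positions, so by (14) they are all present with probability at most $(\tau/L)^{t-1+r}$. Fix $\tau$ small enough that also $4C_1c\tau\le1/2$. The sum over $r$ is then geometric. Since $h\asymp\rho$ and $L\ge N$,
$$\mathbb E\,\Xi\lesssim\sum_{t\le2k-3}\ \sum_{\text{plans }(m_1,\dots,m_t)}N_{m_1}\cdots N_{m_t}\Big(\frac{h^2}{L}\Big)^{t-1}\lesssim S .$$

The design has the same law under both priors. By Pinsker's and Jensen's inequalities, the two marginal laws of the corpus are at total variation distance at most
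$$0.02+O\big(s\,a^{2k-1}\sqrt S\big).$$
For a small constant $\gamma$, this is at most $1/4$ under either of the following choices:
$$a=\tfrac12,\quad s=\gamma\min\{1,S^{-1/2}\};\qquad\qquad s=\tfrac12,\quad a=\gamma\min\{1,S^{-1/(4k-2)}\}.$$

Every test between the two priors then errs with probability at least $3/8$ under one of them. By (12), every estimator has loss $\gtrsim as$ with probability at least $3/8$ under one of them. Models outside the class account for probability at most $0.02$, so the minimax risk is $\gtrsim as$. The first choice proves part 1, including the statement about a known separating word. The second proves part 2. ∎

## References

Anandkumar, A., Hsu, D., and Kakade, S. M. (2012a). A method of moments for mixture models and hidden Markov models. *COLT*.

Anandkumar, A., Foster, D. P., Hsu, D., Kakade, S. M., and Liu, Y.-K. (2012b). A spectral algorithm for latent Dirichlet allocation. *NIPS*.

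Anandkumar, A., Ge, R., Hsu, D., Kakade, S. M., and Telgarsky, M. (2014). Tensor decompositions for learning latent variable models. *Journal of Machine Learning Research*, 15.

Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D., and White, P. (2013). Testing closeness of discrete distributions. *Journal of the ACM*, 60.

Bing, X., Bunea, F., and Wegkamp, M. (2020). A fast algorithm with minimax optimal guarantees for topic models with an unknown number of topics. *Bernoulli*, 26.

Blei, D. M., Ng, A. Y., and Jordan, M. I. (2003). Latent Dirichlet allocation. *Journal of Machine Learning Research*, 3.

Chan, S.-O., Diakonikolas, I., Valiant, G., and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. *SODA*.

Diakonikolas, I. and Kane, D. M. (2016). A new approach for testing properties of discrete distributions. *FOCS*.

Do, D., Chakraborty, S., Terhorst, J., and Nguyen, X. (2025). Dirichlet moment tensors and the correspondence between admixture and mixture of product models. arXiv:2509.25441.

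Doss, N., Wu, Y., Yang, P., and Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics*, 51.

Fan, Z. and Li, J. (2023). Efficient algorithms for sparse moment problems without separation. *COLT*.

Guédon, O. and Vershynin, R. (2016). Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields*, 165.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 46.

Huang, Q., Kakade, S. M., Kong, W., and Valiant, G. (2018). Recovering structured probability matrices. *ITCS*. arXiv:1602.06586.

Jain, A. and Orlitsky, A. (2020). Linear-sample learning of low-rank distributions. *NeurIPS*.

Ke, Z. T. and Wang, M. (2024). Using SVD for topic modeling. *Journal of the American Statistical Association*, 119.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Annals of Statistics*, 45.

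Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

Nguyen, V. and Ho, N. (2026). The geometry of identifiability and recovery in categorical admixture models. arXiv:2612.41741.

Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54.

Rabani, Y., Schulman, L. J., and Swamy, C. (2014). Learning mixtures of arbitrary distributions over large discrete domains. *ITCS*.

Ruffini, M., Casanellas, M., and Gavaldà, R. (2016). A new spectral method for latent variable models. arXiv:1612.03409.

Tzeng, W.-G. (1992). A polynomial-time algorithm for the equivalence of probabilistic automata. *SIAM Journal on Computing*, 21.

Wang, Y. (2019). Convergence rates of latent topic models under relaxed identifiability conditions. *Electronic Journal of Statistics*, 13.

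Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48.
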